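\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{Unit Weights Realize Every Regular Subdivision\\ in Log-Concave Density Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The logarithm of the log-concave maximum likelihood estimator is piecewise linear on a regular subdivision of the sample. Robeva, Sturmfels and Uhler proved that every regular subdivision occurs if the sample points carry suitable weights, and they asked which simplicial polytopes occur for unit weights. We show that the weights can be dispensed with. Every regular subdivision of a configuration in $\RR^d$ is optimal for an unweighted sample of distinct points that extends the configuration, at every sample size above an explicit bound. In particular, all simplicial polytopes occur, and each has positive probability under Gaussian sampling. We also determine the order of the sample size that is needed. For $m$ vertices it is polynomial when $d=2$, and it is $2^{2^{\Theta(m)}}$ in the worst case for every fixed $d\geq 3$.
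\end{abstract}

\section{Introduction}

Consider distinct points $X=(x_1,\ldots,x_n)$ in $\RR^d$ whose convex hull $P$ is $d$-dimensional, together with positive weights $w=(w_1,\ldots,w_n)$ of sum one. The \emph{optimal density} of $(X,w)$ is the solution of the problem
\begin{equation}\label{eq:mle}
\text{maximize }\ \sum_{i=1}^n w_i\log f(x_i)\ \text{ over all log-concave probability densities } f \text{ on } \RR^d .
\end{equation}
An ordinary sample has \emph{unit weights} $w_i=1/n$. For that case, Cule, Samworth and Stewart \cite{CSS} proved that the solution is unique and supported on $P$, and that its logarithm is piecewise linear. Robeva, Sturmfels and Uhler \cite{RSU} treated arbitrary weights. The maximal regions of linearity are the cells of a regular subdivision of $X$, which we call the \emph{optimal subdivision}.

The main theorem of \cite{RSU}, their Theorem 1.2, says that every regular subdivision of $X$ is optimal for an open set of weights. These weights depend on the subdivision, so the theorem does not tell us what can be seen in an ordinary sample. Accordingly, \cite[Problem 5.8]{RSU} asks which simplicial polytopes can be realized with unit weights. Here a simplicial $(d{+}1)$-polytope is \emph{realized by $N$ points} if its boundary complex, with one facet removed, is combinatorially equivalent to the optimal subdivision of some $N$ points in $\RR^d$ with unit weights. As in \cite{RSU}, the sample may have more points than the polytope has vertices. This is unavoidable even for the simplex, by \cite[Theorem 5.1]{RSU}.

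The geometry of \cite{RSU} has since led to a polynomial time algorithm for \eqref{eq:mle}, due to Axelrod et al.\ \cite{ADSSV}, and to results on transcendence and certification, due to Grosdos et al.\ \cite{GHK}. Those papers solve \eqref{eq:mle} for given data. Our subject is the inverse question of finding unweighted data for a given subdivision.

\begin{example}\label{ex:hexagon}
Let $X$ consist of $(0,0)$, $(1,0)$, $(2,1)$, $(2,2)$, $(1,2)$, $(0,1)$, the hexagon of \cite[Example 4.2]{RSU}. It has $45$ subdivisions. By symmetry, unit weights on $X$ give the uniform density, and hence the trivial subdivision. Theorem \ref{thm:main} below shows that, for every $N\geq 487$, each of the $45$ subdivisions is optimal for some $N$ distinct unweighted points in the hexagon.
\end{example}

The paper proceeds as follows. Section 2 gives a certificate of optimality that can be checked one cell at a time and that survives perturbations. In Section 3 we construct such certificates and obtain our first main result. For a cell $\sigma$, let $n_\sigma$ be the number of points of $X$ in $\sigma$, and let $r_\sigma$ be the number of facets of $\sigma$.

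\begin{theorem}\label{thm:main}
Let $\Delta$ be any regular subdivision of $X$, and let $N$ be an integer with
\[
N\;>\;\kappa(\Delta)\;:=\;(d+1)^2\,\max_{\sigma\in\Delta}\;(2n_\sigma+r_\sigma)\,\frac{\vol(P)}{\vol(\sigma)} .
\]
Then $X$ extends to a configuration $Y$ of $N$ distinct points in $P$ whose optimal subdivision is exactly $\Delta$, for unit weights and for all weights sufficiently close to them.
\end{theorem}

For $d\geq2$ we prove more: the optimal density and the weights can both be prescribed, provided no weight is too large (Theorem \ref{thm:prescribed}). The method also sharpens the theorem of \cite{RSU} on the original configuration. The set of weights on $X$ that give $\Delta$ has an open topological ball as its interior, and the constant rank conjectured in \cite[Problem 3.10]{RSU} holds (Theorem \ref{thm:ball}). Theorem \ref{thm:open} shows that every simplicial polytope is realized with positive probability by a Gaussian sample of any sufficiently large size.

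Sections 4 and 5 concern the number of points that is needed when only the combinatorial type is prescribed. Let $N_d(m)$ be the least number such that every simplicial $(d{+}1)$-polytope with at most $m$ vertices is realized by at most $N_d(m)$ points.

\begin{theorem}\label{thm:size}
We have $N_2(m)=O(m^8)$. For each $d\geq3$ there are constants $c,C>0$ such that, for all large $m$,
\[
2^{2^{cm}}\;\leq\; N_d(m)\;\leq\; 2^{2^{Cm}} .
\]
The last bound applies to all combinatorial types of regular subdivisions with $m$ vertices.
\end{theorem}

The lower bound uses repeated squaring by a von Staudt construction. Goodman, Pollack and Sturmfels \cite{GPS} used this idea to show that order types can require doubly exponential coordinates. Bounds on coordinates or universality theorems in this spirit are known for non-simplicial $4$-polytopes \cite{RG}, for simplicial polytopes of unbounded dimension \cite{AP}, and for simultaneous drawings of many graphs \cite{CK}. We need a different conclusion, namely a vertex star of tiny volume in every realization of a triangulation in fixed dimension, and we prove it directly. Two open problems close the paper.

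\section{Certificates of Optimality}

We refer to \cite{DRS} for regular subdivisions. For us a subdivision is a polyhedral complex with support $P$. Its \emph{cells} have dimension $d$, and a \emph{wall} is a common facet of two cells. Its vertices belong to $X$, but not every point of $X$ has to be a vertex. The \emph{star} of a vertex is the union of the cells that contain it.

We encode the data in the measure $\mu=\sum_i w_i\delta_{x_i}$, and we write $|\nu|$ for the total mass of a measure $\nu$. We take the following from \cite[Theorem 2.2]{DSS} and \cite[Theorem 2.2]{RSU}. Among continuous concave functions on $P$, the functional
\[
L(g)\;=\;\int g\,d\mu-\int_P e^{g}\,dx
\]
has a unique maximizer $h$. The optimal density is $e^h$, and $h$ is the least concave function with the values $h(x_i)$ at the points $x_i$.

Fix a regular subdivision $\Delta$. Let $\cL$ be the vector space of continuous functions on $P$ that are affine on each cell. For $g\in\cL$, let $g_\sigma$ be the affine function that agrees with $g$ on $\sigma$. The concave functions whose regions of linearity are exactly the cells of $\Delta$ form the non-empty open convex cone
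\[
\cK\;=\;\{\,g\in\cL \,:\, g_\sigma(v)>g(v)\ \text{ for all cells $\sigma$ and all vertices } v\notin\sigma\,\}.
\]
The function $\Phi(g)=\int_P e^g$ on $\cL$ has a positive definite Hessian. So its gradient, given by $\nabla\Phi(h)(g)=\int_P g\,e^h$, is a diffeomorphism from $\cL$ onto an open subset of $\cL^*$.

For a $d$-polytope $\sigma$, let $\cG_\sigma$ be the set of continuous convex functions $g:\sigma\to[0,1]$ that vanish at the centroid and have maximum $1$. By subtracting a supporting affine function at the centroid, we can write every continuous convex function on $\sigma$ as an affine function plus a nonnegative multiple of a member of $\cG_\sigma$.

\begin{definition}\label{def:dom}
A finitely supported measure $\nu$ on $\sigma$ \emph{dominates} a positive continuous function $f$ on $\sigma$ if
\begin{enumerate}
\item[(i)] $\nu$ has an atom at every vertex of $\sigma$,
\item[(ii)] $\int g\,d\nu=\int_\sigma gf$ for all affine $g$, and
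\item[(iii)] $\inf_{g\in\cG_\sigma}\bigl(\int g\,d\nu-\int_\sigma gf\bigr)>0$.
\end{enumerate}
For $h\in\cK$, a \emph{certificate} for $(\mu,h)$ is a decomposition $\mu=\sum_{\sigma\in\Delta}\mu_\sigma$ in which each $\mu_\sigma$ dominates $e^h$ on $\sigma$.
\end{definition}

The role of the convex order in this subject was recognized by D\"umbgen, Samworth and Schuhmacher \cite[Remark 2.3 and Theorem 2.7]{DSS}. The next lemma is a cellwise converse to their inequality.

\begin{lemma}\label{lem:cert}
If $(\mu,h)$ has a certificate, then $e^h$ is the optimal density.
\end{lemma}

\begin{proof}
Let $\varphi$ be continuous and concave on $P$. Then $h-\varphi$ is convex on each cell. By (ii) and (iii),
\[
\int(\varphi-h)\,d\mu\;\leq\;\int_P(\varphi-h)\,e^h\;\leq\;\int_P (e^\varphi-e^h).
\]
Hence $L(\varphi)\leq L(h)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $(\mu,h)$ has a certificate.
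\begin{enumerate}
\item[(a)] After any sufficiently small change of the weights, the optimal subdivision is still $\Delta$.
\item[(b)] Suppose that $\Delta$ is a triangulation in which no facet of $P$ is subdivided, and that every sample point is a vertex or lies in the interior of a cell. After any sufficiently small motion of the points, the optimal subdivision is combinatorially equivalent to $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (ii), the restriction of $\mu$ to $\cL$ equals $\nabla\Phi(h)$. So for the perturbed measure $\mu'$ there is $h'\in\cK$, close to $h$, such that the restriction of $\mu'$ equals $\nabla\Phi(h')$. Divide each atom of $\mu'$ among the cells in the same proportions as for $\mu$. This gives $\mu'=\sum\mu'_\sigma$. On the space of all tuples $(g_\sigma)_{\sigma\in\Delta}$ of affine functions, consider the linear functional
\[
\Lambda\bigl((g_\sigma)\bigr)\;=\;\sum_\sigma\Bigl(\int_\sigma g_\sigma e^{h'}-\int g_\sigma\,d\mu'_\sigma\Bigr).
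\]
It is small, and it vanishes on $\cL$. Two cells meet in a common face, so $\cL$ is cut out by the equations $g_\sigma(v)=g_\tau(v)$, where $v$ is a common vertex of $\sigma$ and $\tau$. Therefore
\[
\Lambda\;=\;\sum c_{\sigma\tau v}\,\bigl(g_\sigma(v)-g_\tau(v)\bigr)
\]
with coefficients that tend to zero with the perturbation. Transfer the mass $c_{\sigma\tau v}$ at $v$ from $\mu'_\tau$ to $\mu'_\sigma$. By (i), all masses at vertices stay positive, and now (ii) holds for $e^{h'}$. Condition (iii) persists, since all changes are small in total variation and $0\leq g\leq1$. We have a certificate for $(\mu',h')$, and Lemma \ref{lem:cert} applies.

(b) The moved vertices carry a triangulation $\Delta'$ of their convex hull that is equivalent to $\Delta$. Identify $\Delta'$ with $\Delta$ by the homeomorphism that is affine on each cell. Then the vertices are unmoved, the other sample points move slightly inside their cells, and Lebesgue measure on $\sigma$ is multiplied by a constant $J_\sigma$ close to $1$. Repeat the proof of (a), with $\sum J_\sigma\int_\sigma e^g$ in place of $\Phi$ and with $h'$ given by the implicit function theorem. Condition (iii) persists because the functions in $\cG_\sigma$ are uniformly Lipschitz on compact subsets of the interior of $\sigma$. The strict inequalities that define $\cK$ hold for $h'$ on $\Delta'$ by continuity.
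\end{proof}

\section{Unit Weights Suffice}

We first build a dominating measure on a single cell, from masses that are given in advance. To \emph{sweep} a measure to the vertices of a triangulation means to divide the mass at each point among the vertices of a simplex containing it, according to barycentric coordinates. Sweeping preserves integrals of affine functions. By Jensen's inequality, it does not decrease integrals of convex functions.

\begin{lemma}\label{lem:cell}
Let $\sigma$ be a $d$-polytope with $k$ vertices, and let $f$ be positive and continuous on $\sigma$. Let $\alpha$ be a finitely supported measure on $\sigma$ with an atom at every vertex, and let $\omega_1,\ldots,\omega_q\in(0,\varepsilon]$. Suppose that
\[
|\alpha|+\sum_j\omega_j=\int_\sigma f
\qquad\text{and}\qquad
(d+1)^2\,(|\alpha|+k\varepsilon)<\vol(\sigma)\,\min_\sigma f .
\]
Then there are distinct interior points $z_1,\ldots,z_q$ of $\sigma$, none in the support of $\alpha$, such that $\alpha+\sum_j\omega_j\delta_{z_j}$ dominates $f$.
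\end{lemma}

\begin{proof}
We create a large atom at the centroid $z$ of $\sigma$, and let it absorb all rounding errors.

Shrink $\sigma$ slightly towards $z$. Call the result $\sigma'$, and let $v'$ be the image of a vertex $v$. Triangulate $\sigma'$ by coning from $z$ over a triangulation of its boundary without new vertices, and sweep $f\,dx$ on $\sigma'$ to this triangulation. Sweep $f\,dx$ on $\sigma\setminus\sigma'$ to the vertices of $\sigma$, and call the result $\beta$. Altogether we get
\[
\nu_0\;=\;b\,\delta_z+\sum_v b_v\,\delta_{v'}+\beta,
\qquad\text{where}\quad b\;\geq\;\frac{\vol(\sigma')\min_\sigma f}{d+1}.
\]
If $\sigma'$ is close enough to $\sigma$, then no $v'$ lies in the support of $\alpha$, we have $\beta(\{v\})<\alpha(\{v\})$ for all $v$, and
\begin{equation}\label{eq:central}
b\;>\;(d+1)\,(|\alpha|+k\varepsilon).
\end{equation}

For each $v$ in turn, place unused masses $\omega_j$ at $v'$ until their sum $b'_v$ first reaches $b_v$. Then $b_v\leq b'_v<b_v+\varepsilon$. The supply does not run out, since $\sum\omega_j=|\nu_0|-|\alpha|>\sum b_v+k\varepsilon$. The measure
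\[
\gamma\;=\;\alpha-\beta+\sum_v(b'_v-b_v)\,\delta_{v'}
\]
is nonnegative and has an atom at every vertex of $\sigma$. Moreover $|\gamma|\leq|\alpha|+k\varepsilon<b/(d+1)$. The masses that are still unused have sum $b-|\gamma|$. This exceeds $\varepsilon$ by \eqref{eq:central}, so there are at least two of them. Place them all at the point
\[
z^*\;=\;z-\frac{|\gamma|}{b-|\gamma|}\,(\bar z-z),
\]
where $\bar z\in\sigma$ is the barycenter of $\gamma$. Minkowski's theorem on the centroid \cite[\S34]{BF} states that $z-\frac1d(\sigma-z)\subseteq\sigma$. Since $|\gamma|/(b-|\gamma|)<1/d$, the point $z^*$ is interior to $\sigma$.

Together with $\alpha$, the masses we have placed form the measure
\[
\nu\;=\;\nu_0-b\,\delta_z+\gamma+(b-|\gamma|)\,\delta_{z^*}.
\]
It satisfies (i), and it satisfies (ii) by the choice of $z^*$. Any $g\in\cG_\sigma$ is nonnegative, vanishes at $z$, and equals $1$ at some vertex. Hence
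\[
\int g\,d\nu-\int_\sigma gf\;\geq\;\int g\,d\nu-\int g\,d\nu_0\;\geq\;\int g\,d\gamma\;\geq\;\min_v\gamma(\{v\})\;>\;0,
\]
which is (iii). Finally, wherever several masses $\omega_j$ share a location, move them slightly apart while keeping their barycenter fixed. This preserves (i)--(iii) by Jensen's inequality, and the new locations can be chosen to avoid any given finite set.
\end{proof}

The mass of a cell is usually not a sum of some of the given weights. We correct this with sample points on walls, whose weights can be shared between two cells.

\begin{theorem}\label{thm:prescribed}
Let $d\geq2$, and let $f=e^h$ be any probability density with $h\in\cK$. Let $w_1,\ldots,w_N\in(0,\varepsilon]$ be any weights of sum one, where
\begin{equation}\label{eq:small}
(d+1)^2\,(2n_\sigma+r_\sigma)\,\varepsilon\;<\;\vol(\sigma)\,\min_\sigma f\qquad\text{for all }\sigma\in\Delta .
\end{equation}
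Then $X$ extends to a configuration $Y=(x_1,\ldots,x_N)$ of distinct points in $P$ such that $(\sum w_i\delta_{x_i},h)$ has a certificate. In particular, $f$ is the optimal density of $(Y,w)$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:small} over the cells gives $n\varepsilon<1$, so $N>n$. For $i\leq n$, divide the weight $w_i$ at $x_i$ equally among the cells that contain $x_i$.

Choose a rooted spanning tree in the graph whose nodes are the cells and whose edges are the walls. In the relative interior of each wall of the tree, choose a point not in $X$. We treat the cells in an order in which every cell follows its children.

Let $\sigma$ be a cell other than the root. When its turn comes, it holds its shares from $X$ and from the walls to its children. These total at most $(n_\sigma+r_\sigma)\varepsilon$, which is less than $\int_\sigma f$. Assign unused weights to $\sigma$, one at a time, until its total first reaches $\int_\sigma f$. Put the last of these weights at the chosen point on the wall to the parent. The cell $\sigma$ keeps the part it needs, and the parent receives the surplus.

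The supply of weights does not run out. Indeed, each treated cell holds exactly its mass, each untreated cell holds less than its mass, and the unused weights add up to the total deficit. At the end, the root receives all remaining weights, which make up exactly its deficit.

Let $\alpha_\sigma$ be the measure formed by the shares of $\sigma$ at points of $X$ and on walls. Then $|\alpha_\sigma|\leq(n_\sigma+r_\sigma)\varepsilon$, and $\sigma$ has at most $n_\sigma$ vertices. By \eqref{eq:small}, Lemma \ref{lem:cell} applies to $\alpha_\sigma$ and the other weights assigned to $\sigma$. The resulting measures form the certificate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $g\in\cK$. As $t\downarrow0$, the densities $e^{tg}/\Phi(tg)$ converge uniformly to $1/\vol(P)$. Since $N>\kappa(\Delta)$, one of these densities $f$ satisfies \eqref{eq:small} with $\varepsilon=1/N$. For $d\geq2$, the claim follows from Theorem \ref{thm:prescribed} and Lemma \ref{lem:stable}(a).

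For $d=1$ the walls are the interior vertices $v$. The quantity $p_v=\int_{x\leq v}e^h/\Phi(h)$ is a non-constant analytic function of $h\in\cK$. After perturbing $f$, we may assume that no $Np_v$ is an integer. Of the weight $1/N$ at $v$, give $p_v-\lfloor Np_v\rfloor/N$ to the cell on the left and the rest to the cell on the right. Every other point of $X$ gives its full weight to the cell containing it. Then the deficit of each cell is a positive multiple of $1/N$, and Lemmas \ref{lem:cell} and \ref{lem:stable}(a) apply as before.
\end{proof}

\begin{example}\label{ex:kappa}
In Example \ref{ex:hexagon} we have $\vol(P)=3$, and a cell with $k$ vertices has area at least $(k-2)/2$. Hence $\kappa(\Delta)\leq486$. If $\Delta$ is a triangulation in $\RR^d$ with vertex set $X$, then
\begin{equation}\label{eq:kappatri}
\kappa(\Delta)\;=\;3(d+1)^3\,\vol(P)\big/\min_\sigma\vol(\sigma).
\end{equation}
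Suppose that $\Delta$ arises from a simplex by repeated stellar subdivisions of cells, as is the case for a stacked polytope. We can place the new vertices so that all final cells have the same volume. Then $\kappa(\Delta)\leq 3d(d+1)^3n$. At least $n$ points are needed, so Theorem \ref{thm:main} is sharp here up to a factor that depends only on $d$.
\end{example}

We next return to the configuration $X$ itself. The statement of \cite[Theorem 1.2]{RSU} is that the set $W^\circ$ below is non-empty.

\begin{theorem}\label{thm:ball}
Let $W$ be the set of weight vectors on $X$ with optimal subdivision $\Delta$, and let $W^\circ$ be its interior in the simplex of all weights. Then $W^\circ$ is homeomorphic to $\RR^{n-1}$. For every density $e^h$ with $h\in\cK$, the weight vectors with optimal density $e^h$ form a convex set of dimension $n-\dim\cK$ that meets $W^\circ$.
\end{theorem}

\begin{proof}
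Define $\pi:\RR^n\to\cL^*$ by $\pi(w)(g)=\sum w_i\,g(x_i)$. This linear map is surjective. If $e^h$ is optimal for $w$ and $h\in\cK$, then $\pi(w)=\nabla\Phi(h)$, because $\cK$ is open in $\cL$. So two elements of $W$ have the same optimal density if and only if they have the same image under $\pi$. The weights with a given optimal density form a convex set, since the objective in \eqref{eq:mle} is linear in $w$.

Let $e^h$ be a density with $h\in\cK$. In each cell $\sigma$, apply Lemma \ref{lem:cell} with very small atoms of $\alpha$ at all points of $X\cap\sigma$ and with very small $\omega_j$. Then sweep the new atoms to the vertices of $\sigma$. The result is a certificate with support $X$. By Lemma \ref{lem:stable}(a), its weight vector lies in $W^\circ$. This proves the second assertion.

It follows that $\pi$ maps $W^\circ$ onto $B=\{\nabla\Phi(h):h\in\cK,\ \Phi(h)=1\}$. This is an open subset of a hyperplane in $\cL^*$. It is homeomorphic to $\cK$ modulo constants, hence to $\RR^{\dim\cK-1}$. The fibers of $W^\circ\to B$ are convex. Indeed, let $w,w'$ lie in one fiber. For all small $u$ with coordinate sum zero, $w+u$ and $w'+u$ lie in $W$ and have the same optimal density, so the segment between them lies in $W$.

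A partition of unity now gives a continuous section of $W^\circ\to B$. Let $s$ be its value at $\pi(w)$, and let $\rho$ be the distance to the boundary of $W^\circ$. Consider the continuous map
\[
W^\circ\to B\times\ker\pi,\qquad w\;\mapsto\;\Bigl(\pi(w),\ (w-s)\int_0^1\frac{dt}{\rho(s+t(w-s))}\Bigr).
\]
Along each ray from $s$ in a fiber, the norm of the second component increases strictly from $0$ to $\infty$. So the map is bijective, and it is a homeomorphism by invariance of domain.
\end{proof}

The cone $\cK$ is the secondary cone of relevant height vectors $y$ that induce $\Delta$. By \cite[Theorem 3.7]{RSU}, the cone over our convex set is the positive part of the cone spanned by the vectors $w_y^{\Delta_i}$ of that paper. These vectors therefore have rank $n-\dim\cK+1$ for every $y$. This solves \cite[Problem 3.10]{RSU}, whose formula is correct when the secondary cone is taken modulo constants.

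Samples with points on walls have probability zero. For triangulations we can avoid such points by adjusting the density.

\begin{theorem}\label{thm:open}
Let $\Delta$ be a regular triangulation in which no facet of $P$ is subdivided, such as a Schlegel diagram of a simplicial polytope. For all sufficiently large $N$, there is a non-empty open set of configurations of $N$ points whose optimal subdivision for unit weights is combinatorially equivalent to $\Delta$.
\end{theorem}

\begin{proof}
Consider the torus $\mathbb T=\{\theta\in(\RR/\ZZ)^{\Delta}:\sum_\sigma\theta_\sigma=0\}$, with one coordinate for each cell. Let $\Omega\subseteq\mathbb T$ consist of the classes of all vectors $(\sum_{v\in\sigma}a_{v\sigma})_\sigma$, where $a_{v\sigma}>0$ and $\sum_{\sigma\ni v}a_{v\sigma}=1$ for each vertex $v$. Adjacent cells share a vertex, so $\Omega$ is open in $\mathbb T$, and it is non-empty.

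Put $p_\sigma(h)=\int_\sigma e^h/\Phi(h)$, and let $h$ be uniformly distributed in a closed ball in $\cK$. We claim that the class of $Np(h)$ becomes equidistributed in $\mathbb T$ as $N\to\infty$. The non-trivial characters of $\mathbb T$ come from non-constant vectors $j\in\ZZ^\Delta$. If $j\cdot p(h)$ were a constant $c$, then $\sum_\sigma(j_\sigma-c)\int_\sigma e^h$ would vanish identically. The heights at the vertices are coordinates on $\cL$. Differentiating once in each of the $d+1$ heights of $\sigma$ removes all other terms and leaves a positive multiple of $j_\sigma-c$. Thus $j$ would be constant. So $j\cdot p$ is a non-constant analytic function, and its distribution is absolutely continuous. The claim follows from the Riemann--Lebesgue lemma and Weyl's criterion.

Hence, for every large $N$, some $h$ in the ball has $Np(h)\in\Omega$. With the corresponding numbers $a_{v\sigma}$, set $\alpha_\sigma=\frac1N\sum_{v\in\sigma}a_{v\sigma}\delta_v$. Then $p_\sigma(h)-|\alpha_\sigma|$ is a multiple of $1/N$. The densities $e^h/\Phi(h)$ are uniformly bounded below on the ball, so Lemma \ref{lem:cell} applies for large $N$. It gives a certificate for an unweighted sample that consists of the vertices and of interior points of cells. Now use Lemma \ref{lem:stable}(b).
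\end{proof}

\section{Small Stars and Repeated Squaring}

We turn to lower bounds. Our first step is a partial converse to Theorem \ref{thm:main}: a vertex with a small star forces a small weight.

\begin{proposition}\label{prop:star}
If all weights are at least $\omega$, then the star of every vertex in the optimal subdivision has volume at least $e^{-d}\omega^{d+1}\vol(P)$.
\end{proposition}

\begin{proof}
Let $f=e^h$ be optimal, and let $h$ attain its maximum $M$ at $x^*$. We first bound $M$; estimates of this kind also appear in \cite{ADSSV}. For $0<s<1$, concavity gives
\[
s^{-d}\;\geq\;\int_P e^{h(x^*+s(x-x^*))}\,dx\;\geq\;\int_P e^{(1-s)(M-h)}f\;\geq\;1+(1-s)\int_P(M-h)f .
\]
Letting $s\to1$, we recover the entropy inequality $\int(M-h)f\leq d$ of \cite{BM}. Since $L(th)$ is maximal at $t=1$, we have $\int h\,d\mu=\int hf$. Thus $\sum w_i(M-h(x_i))\leq d$. So $h\geq M-d/\omega$ at all sample points, and hence on $P$. It follows that $h\geq M-d$ on $x^*+\omega(P-x^*)$. Therefore
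\begin{equation}\label{eq:max}
e^{M-d}\,\omega^d\,\vol(P)\;\leq\;1 .
\end{equation}

Let $v$ be a vertex. For $t>0$, let $h_t$ be the least concave function on $P$ with $h_t\geq h$ and $h_t(v)\geq h(v)+t$. Then $h_t\leq h+t$. If a cell $\sigma$ does not contain $v$, then $h_\sigma(v)>h(v)$, so $h_t=h$ on $\sigma$ for small $t$. From $L(h_t)\leq L(h)$ we get
\[
t\omega\;\leq\;\int_P(e^{h_t}-e^h)\;\leq\;(e^t-1)\,e^M\vol(\operatorname{star}v).
\]
Divide by $t$, let $t\to0$, and use \eqref{eq:max}.
\end{proof}

To force a small star, we construct two planar triangulations, one red and one blue, on a common set of points. We work in the projective plane with affine coordinates $x,y$. Let $O$ be the origin, and let $U$ and $V$ be the points at infinity in the positive $x$- and $y$-directions. So the triangle $OUV$ is the positive quadrant. The \emph{slope} of a point is $y/x$.

Fix $\ell\geq3$, and put $s_k=10^{6^k}$. Our points are $O,U,V$ and
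\begin{gather*}
F=(10,0),\quad R=(3,4),\quad S=(13,3),\quad A_0=(12,1),\\
G=(0,10),\quad R'=(4,3),\quad T=(3,13),\quad B_0=(1,12),\\
A_k=(s_k,\,s_k^{-1}),\quad B_k=(2s_k,\,s_k^2)\quad(1\leq k\leq\ell),\qquad C_k=(s_k^5,\,2s_k^2)\quad(0\leq k\leq\ell).
\end{gather*}
There are $3\ell+12$ points in all. Those other than $O,F,U,V,G$ are called \emph{inner}. We write $A_{\ell+1}=U$ and $B_{\ell+1}=V$.

Each triangulation starts from the triangle $OUV$ and is built by the steps in its column below. The notation $Z\in\tau$ means that the point $Z$ is inserted into the interior of the current triangle $\tau$ and joined to its three corners.
\[
\begin{array}{l|l}
\text{\bf Red} & \text{\bf Blue}\\ \hline
B_k\in B_{k+1}OU\quad(k=\ell,\ldots,0)\quad & C_k\in A_{k+1}OV,\ \ A_k\in C_kOV\quad(k=\ell,\ldots,0)\\
R\in B_0OU & R'\in A_0OV\\
\text{cut $ROU$ along $RF$} & \text{cut $R'OV$ along $R'G$}\\
R'\in ROF & R\in R'OG\\
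S\in RFU,\ \ A_0\in SFU & T\in R'GV,\ \ B_0\in TGV\\
A_k\in A_{k-1}FU\quad(k=1,\ldots,\ell) & \\
T\in B_0B_1U,\ \ C_0\in TB_1U & S\in A_0C_0V\\
C_k\in B_kB_{k+1}U\quad(k=1,\ldots,\ell) & B_k\in A_kC_kV\quad(k=1,\ldots,\ell)
\end{array}
\]

Let us check that the points lie in these triangles. Along $R,B_0,B_1,\ldots$ both $y$ and the slope increase. Along $R',A_0,C_0,A_1,C_1,\ldots$ the coordinate $x$ increases and the slope decreases. This gives the first two rows. For red rows four to six, note that $R'=\frac34R+\frac7{40}F$, and that along $R,S,A_0,A_1,\ldots$ the coordinate $y$ decreases while $(x-10)/y$ increases. Blue rows four and five are mirror images of the red ones. In the last two red rows, the new point has its $y$-coordinate between those of the two corners other than $U$, and it has smaller slope than both. In the last two blue rows, it has its $x$-coordinate between those of the two corners other than $V$, and it has larger slope than both.

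All steps are stellar subdivisions. So both triangulations are regular, in a chart where $OUV$ is bounded. Now move $F$ slightly down and $G$ slightly to the left. Attach the triangle $OGV$ to the red triangulation and the triangle $OFU$ to the blue one. Regularity is preserved, as the convex lifting survives the small motion and the attached vertex can be lifted high. We obtain two regular triangulations of the strictly convex pentagon $OFUVG$, and each uses all the points.

A \emph{drawing} is any placement of the $3\ell+12$ labels such that $OFUVG$ is a strictly convex pentagon which is triangulated by the red triangles and also by the blue triangles. We always choose projective coordinates in which $O,U,V$ are as above. Then $y(F)<0$ and $x(G)<0$.

\begin{lemma}\label{lem:square}
In any drawing, the inner points have positive coordinates. Put $(a,b)=R$ and $t_k=x(C_k)/a$. Then
\begin{equation}\label{eq:start}
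a<x(R')<x(A_0)<a\,t_0,\qquad y(R')<b,
\end{equation}
and for $1\leq k\leq\ell$ we have
\begin{equation}\label{eq:step}
x(A_k)>a\,t_{k-1},\qquad y(A_k)<y(A_0),\qquad x(B_k)<a\,t_k,\qquad y(B_k)>b\,t_{k-1}.
\end{equation}
Moreover $t_0>4$ and $t_k>t_{k-1}^2$.
\end{lemma}

\begin{proof}
The red triangle $OGV$ and the blue triangle $OFU$ contain no inner points. So all inner points are interior to $OUV$.

Every relation $Z\in\tau$ in the table holds in the drawing. Indeed, $Z$ is enclosed by the boundary cycle of $\tau$, and this is a combinatorial property. The cycle has length three, except that a red side $OU$ has become the path $OFU$, and a blue side $OV$ has become the path $OGV$. In these cases the enclosed region is the union of $\tau$ with the triangle $OFU$ or $OGV$, and the conclusion is the same.

From the red relations and $y(F)<0$ we read off the following.
\begin{itemize}
\item The slope and the $y$-coordinate increase along $R,B_0,\ldots,B_\ell$.
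\item The $y$-coordinate decreases along $R,S,A_0,\ldots,A_\ell$, and $y(R')<b$.
\item We have $y(T)>y(B_0)$, and $y(C_k)>y(B_k)$ for all $k\geq0$.
\end{itemize}
From the blue relations and $x(G)<0$ we read off the following.
\begin{itemize}
\item The $x$-coordinate increases along $R,R',A_0,C_0,A_1,\ldots,C_\ell$.
\item The slope of $C_k$ is less than that of $A_k$, for all $k\geq0$.
\item We have $x(S)>x(A_0)$, and $x(A_k)<x(B_k)<x(C_k)$ for all $k\geq1$.
\end{itemize}
These facts give \eqref{eq:start} and \eqref{eq:step}; for the last inequality, use $y(B_k)>\frac ba\,x(B_k)$. They also give, for all $k\geq0$,
\begin{equation}\label{eq:product}
t_k\;=\;\frac{x(C_k)}{a}\;>\;\frac{x(A_k)}{y(A_k)}\cdot\frac{y(C_k)}{a}\;>\;\frac{x(A_k)\,y(B_k)}{ab}.
\end{equation}
With \eqref{eq:step}, this shows $t_k>t_{k-1}^2$.

It remains to bound $t_0$. The relation $A_0\in SFU$ implies $x(A_0)>\min\{x(S),x(F)\}$. Since $x(A_0)<x(S)$, we get $x(A_0)>x(F)$. In the same way, $B_0\in TGV$ and $y(B_0)<y(T)$ give $y(B_0)>y(G)$.

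The relations $R'\in ROF$ and $R\in R'OG$ show that neither $R$ nor $R'$ is an extreme point of the convex hull of $O,F,G,R,R'$. Hence $R=\alpha F+\beta G$ with $\alpha,\beta\geq0$ and $\alpha+\beta\leq1$. Therefore
\[
0<a\leq\alpha\,x(F)\leq\alpha\,x(A_0)\qquad\text{and}\qquad0<b\leq\beta\,y(G)\leq\beta\,y(B_0).
\]
Now \eqref{eq:product} yields $t_0>1/(\alpha\beta)\geq4$.
\end{proof}

\section{The Sample Size of a Polytope}

Fix $d\geq3$. We build a simplicial polytope all of whose realizations contain a drawing. The first step adds two coordinates and two apexes to a planar configuration, as in the double liftings of \cite{GP}.

Use a chart in which the pentagon of Section 4 is bounded. Let $\varphi$ and $\psi$ be convex functions that induce the red and the blue triangulation. In $\RR^5$, consider the vectors
\[
\bigl(1,\,Z,\,\varphi(Z),\,\psi(Z)\bigr),\qquad u=(0,0,0,1,0),\qquad v=(0,0,0,0,1),
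\]
where $Z$ runs over the $3\ell+12$ points. They span a pointed cone, so they define a $4$-polytope. For a red triangle $\tau$, the fourth coordinate minus the affine extension of $\varphi|_\tau$ is a linear functional. It vanishes on $\tau$ and on $v$, and it is positive on all other generators. Arguing likewise for blue triangles and for sides of the pentagon, we find that these tetrahedra are facets:
\begin{equation}\label{eq:facets}
\{v\}\cup(\text{red triangle}),\qquad \{u\}\cup(\text{blue triangle}),\qquad \{u,v\}\cup(\text{side of the pentagon}).
\end{equation}
A small generic perturbation gives a simplicial $4$-polytope $Q_0$ that still has these facets. They contribute a full $2$-sphere to the link of $u$, and also to the link of $v$. So \eqref{eq:facets} lists all facets that contain $u$ or $v$.

Let $Q_1$ be the $(d{-}3)$-fold iterated bipyramid over $Q_0$, and let $E$ consist of one apex from each step. Then $Q_1$ is a simplicial $(d{+}1)$-polytope, and the link of its face $E$ is the boundary of $Q_0$. The set $\Gamma=E\cup\{u,v,U,V\}$ is a facet. Obtain $Q_2$ from $Q_1$ by stacking a new vertex on every facet, other than $\Gamma$, that contains $E\cup\{u\}$ or $E\cup\{v\}$. There are $6\ell+17$ triangles of each color, so we stack $12\ell+38$ times. Thus $Q_2$ has $15\ell+2d+46$ vertices.

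\begin{lemma}\label{lem:tiny}
Let $\Delta$ be a regular triangulation of a polytope $P$ that is combinatorially equivalent to the boundary of $Q_2$ with $\Gamma$ removed. Then the star of some interior vertex has volume $\theta\vol(P)$, where $\theta^3\leq4^{\,1-2^{\ell-3}}$.
\end{lemma}

\begin{proof}
The polytope $P$ is a simplex with vertex set $\Gamma$. Normalize its volume to $1$, and let $\lambda_i$, for $i\in\Gamma$, be its barycentric coordinates. Let $\theta$ be the least volume of the star of a stacking vertex. Choose a concave function $h$ that induces $\Delta$ and vanishes on the boundary of $P$. It is positive at all vertices outside $\Gamma$.

The region between $P$ and the graph of $h$ is a realization of $Q_2$. Cutting off the stacking vertices, along the hyperplanes through their neighbors, leaves a realization of $Q_1$. Its upper facets project to a triangulation of $P$. In that triangulation, every cell that contains $E\cup\{u\}$ or $E\cup\{v\}$ has volume at least $\theta$.

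\smallskip\noindent\emph{Step 1: a drawing.}
Give each vertex $Z$ of $Q_1$ the homogeneous coordinates $((\lambda_i(Z))_{i\in\Gamma},h(Z))$, and project along the face $E\cup\{u,v\}$. This sends $Z$ to $(\lambda_U(Z),\lambda_V(Z),h(Z))$. The image of $Q_1$ is the face figure, which is a strictly convex pentagon $OFUVG$.

The projection factors through the face figure of $E\cup\{v\}$. That is a simplicial $3$-polytope, and its facets that miss $u$ are the red triangles. Projection from its vertex $u$ maps these facets onto a triangulation of the pentagon. The same holds for the blue triangles, with $u$ and $v$ exchanged. So we have a drawing.

In the chart $h=1$, the points $U$ and $V$ are at infinity in the coordinate directions. Let $(\xi,\eta)$ be the position of $O$, so that $\xi,\eta>0$. The coordinates in Lemma \ref{lem:square} are given by
\begin{equation}\label{eq:chart}
\xi+x(Z)=\frac{\lambda_U(Z)}{h(Z)},\qquad \eta+y(Z)=\frac{\lambda_V(Z)}{h(Z)} .
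\end{equation}

\smallskip\noindent\emph{Step 2: bounds on barycentric coordinates.}
Split $\{u,v,U,V\}$ into two pairs $e$ and $\{i,j\}$. Suppose that $Z\notin\Gamma$ and that $E\cup e\cup\{Z\}$ is a face. This face is a wall. Each of its two cells has one further vertex $Z'$, and its volume is the absolute value of
\[
\lambda_i(Z)\lambda_j(Z')-\lambda_j(Z)\lambda_i(Z').
\]
The two cells lie on opposite sides of the wall, so these two determinants have opposite signs. Both volumes are at least $\theta$. Hence $\lambda_i(Z)\geq\theta$ and $\lambda_j(Z)\geq\theta$.

We apply this to the triangles $vUA_\ell$, $uVA_0$, $uVB_{\ell-2}$ and $uvO$ of $Q_0$. Since barycentric coordinates are at most $1$, we obtain from \eqref{eq:chart} that
\begin{align}
\theta\,(\xi+x(A_\ell))&\leq\eta+y(A_\ell), & \theta\,(\eta+y(A_0))&\leq\xi+x(A_0),\label{eq:first}\\
\theta\,(\eta+y(B_{\ell-2}))&\leq\xi+x(B_{\ell-2}), & \theta\,\xi&\leq\eta.\label{eq:second}
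\end{align}

\smallskip\noindent\emph{Step 3: a flat cell.}
Put $t=t_{\ell-3}$. By Lemma \ref{lem:square} we have $t>4^{2^{\ell-3}}$, so it suffices to show $\theta^3t\leq4$. We may assume $\theta^2t\geq2$. Note that $t_{\ell-1}>t\,t_{\ell-2}$ and $t_{\ell-2}>t\,t_0$.

Combining \eqref{eq:first} with \eqref{eq:start} and \eqref{eq:step} gives $\theta^2a\,t_{\ell-1}<\xi+a\,t_0$. The left side exceeds $2a\,t_{\ell-2}$. Hence
\[
\xi\;>\;a\,t_{\ell-2}\;>\;a\,t_0\,t .
\]
Now \eqref{eq:second} and \eqref{eq:step} give
\[
\theta\,b\,t\;<\;\xi+a\,t_{\ell-2}\;<\;2\xi\;\leq\;2\eta/\theta .
\]
Set $\varepsilon=2/(\theta^2t)$. By \eqref{eq:start} and the last two displays, both $x(Z)/\xi$ and $y(Z)/\eta$ lie in $(0,\varepsilon)$ for $Z=R$ and for $Z=R'$. At these two points,
\[
\Bigl|\lambda_U-\frac\xi\eta\,\lambda_V\Bigr|\;=\;h\,\xi\,\Bigl|\frac x\xi-\frac y\eta\Bigr|\;\leq\;\varepsilon\,\lambda_U\;\leq\;\varepsilon ,
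\]
and the left side vanishes at $O$.

The triangle $ORR'$ is red, so $E\cup\{v,O,R,R'\}$ is a cell. Its volume is the absolute value of the determinant with columns $\lambda_u,\lambda_U,\lambda_V$ and rows $O,R,R'$. Subtract $\xi/\eta$ times the third column from the second, and expand along the second. The $2\times2$ minors that appear have absolute value at most $1$. Hence $\theta\leq2\varepsilon$, which means $\theta^3t\leq4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
\emph{Lower bound.} Take a Schlegel diagram of $Q_2$ on the facet $\Gamma$. Let $h$ be a concave function that induces it and vanishes on the boundary. Then $Q_3=\{(x,t):|t|\leq h(x)\}$ is a simplicial $(d{+}1)$-polytope whose boundary consists of two copies of the diagram. It has $30\ell+3d+91$ vertices.

Suppose that $Q_3$ is realized by $N$ points. Whichever facet was removed, one of the two copies is intact. That copy is a $d$-ball bounded by the boundary of a simplex, so it is a regular triangulation of a simplex contained in $P$. Lemma \ref{lem:tiny} and Proposition \ref{prop:star} give
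\[
e^{-d}N^{-d-1}\;\leq\;4^{(1-2^{\ell-3})/3}.
\]
Taking $\ell=\lfloor(m-3d-91)/30\rfloor$, we conclude that $\log_2\log_2N_d(m)\geq m/30-O(d)$.

\smallskip\noindent\emph{Upper bound.} We use the following consequence of a theorem of Basu and Roy \cite[Theorem 4]{BR}. Suppose that $s$ weak polynomial inequalities in $k$ variables have degree at most $D\geq2$ and integer coefficients of bit size at most $\tau$. If they have a common solution, then they have one of norm at most $2^{(\tau+\log s)D^{O(k)}}$.

Let a regular subdivision have vertices $x_1,\ldots,x_m$ and heights $y_1,\ldots,y_m$. Its combinatorial type is determined by the signs of the $(d{+}1)$-minors of the vectors $(1,x_i)$ and of the $(d{+}2)$-minors of the vectors $(1,x_i,y_i)$. Treat all $x_i,y_i$ as unknowns, and add an unknown $t\geq0$. For each of these minors $M$, require $M=0$, $tM\geq1$ or $tM\leq-1$, according to its sign. This system is solvable. It has $(d+1)m+1$ variables and $m^{O(d)}$ constraints, whose degrees and coefficients are bounded in terms of $d$. So it has a solution of norm at most $\rho=2^{2^{O(m)}}$.

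This solution defines an equivalent regular subdivision $\Delta$ with $\vol(P)\leq(2\rho)^d$, all of whose cells have volume at least $1/(d!\,\rho)$. Also $n_\sigma\leq m$ and $r_\sigma\leq m^d$. Hence $\kappa(\Delta)\leq2^{2^{O(m)}}$, and Theorem \ref{thm:main} applies.

\smallskip\noindent\emph{The plane.} Pak and Wilson \cite[Theorems 3.3 and 4.2]{PW} proved that every plane triangulation with $m$ vertices can be drawn on a $4m^3\times8m^5$ integer grid as the vertical projection of a convex polyhedral surface. The cells of this regular triangulation have area at least $1/2$. By \eqref{eq:kappatri} we have $\kappa(\Delta)\leq5184\,m^8$, and Theorem \ref{thm:main} applies again.
\end{proof}

The lower bound also limits how large the open sets in \cite[Theorem 1.2]{RSU} can be. Let $\Delta$ be any triangulation as in Lemma \ref{lem:tiny}, and let $X$ be its set of $m$ vertices. By Proposition \ref{prop:star}, every weight vector that gives $\Delta$ has a coordinate below $2^{-2^{\Omega(m)}}$. So for uniformly random weights, the probability of $\Delta$ is positive but at most $2^{-2^{\Omega(m)}}$, however the vertices are placed.

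Our results leave two questions unanswered.

\begin{problem}
Determine the growth exponent of $N_2(m)$. Does a polynomial sample size suffice for all combinatorial types of regular subdivisions in the plane?
\end{problem}

\begin{problem}
Characterize the simplicial polytopes that can be realized with unit weights in such a way that every sample point is a vertex.
\end{problem}

\end{document}
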